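# Sharp Independence Thresholds for the Eigenvectors of Large Dimensional Sample Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M_n=(1/s)V_nV_n^{\mathrm T}$, where $V_n$ is $n\times s$ and $n/s\to y\in(0,1)$. The entries of $V_n$ have a standardized law with fourth moment 3 and all moments finite, but they are only assumed to be $k$-wise independent. We show that Silverstein's eigenvector process converges to Brownian bridge for all such matrices if and only if $k/\sqrt n\to\infty$. His central limit theorem holds for all such matrices and all $C^\nu$ test functions, $\nu=1,2,\dots$, if and only if $\liminf k/n^{1/(2\nu)}>0$. For a given continuous test function, $k$ of order $\ln n$ suffices if and only if the function is analytic near the limiting spectrum. The lower bounds are attained with $N(0,1)$ entries. They follow from a realization theorem: for $k\le n^{1-\delta}$, every random nonnegative definite matrix having the Wishart moments up to degree $A(\delta)k$ is, with high probability, the sample covariance matrix of exactly $k$-wise independent normal variables.

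## 1. INTRODUCTION

We determine how far the independence assumption can be weakened in the limit theorems of Silverstein [13]. The setting is as follows.

For each $n$ let $V_n=(v_{ij})$ be $n\times s$, with $n/s\to y\in(0,1)$, and put $M_n=(1/s)V_nV_n^{\mathrm T}$. The entries have a common law, not depending on $n$, with

$$E v_{11}=0,\qquad E v_{11}^2=1,\qquad E v_{11}^4=3,\qquad E|v_{11}|^p<\infty\ \text{ for all }p. \tag{1.1}$$

Given $k=k(n)\ge1$, we call $\{V_n\}$ a *$k$-array* if any $k$ entries of $V_n$ are independent. The array is *normal* if $v_{11}$ is $N(0,1)$. The *Wishart matrix* is $M_n$ with i.i.d. $N(0,1)$ entries.

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $M_n$, with any measurable choice of orthonormal eigenvectors $u_1,\dots,u_n$. For nonrandom unit vectors $x_n$, put $w_i=(u_i^{\mathrm T}x_n)^2$ and

$$X_n(t)=\sqrt{n/2}\sum_{i\le [nt]}(w_i-1/n),\qquad 0\le t\le1 .$$

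Let $F_n$ and $G_n$ be the distribution functions that give $\lambda_i$ the masses $1/n$ and $w_i$, respectively. Put

$$Y_n=\sqrt{n/2}\,(G_n-F_n),\qquad Z_n(f)=\int f\,dY_n=\sqrt{n/2}\,\Big(x_n^{\mathrm T}f(M_n)x_n-\frac1n\operatorname{tr}f(M_n)\Big).$$

Let $F_y$ be the Marchenko–Pastur law, with support $[a,b]=[(1-\sqrt y)^2,(1+\sqrt y)^2]\subset(0,4)$. Write $\sigma^2(f)$ for the variance of $f$ under $F_y$, and $W^0$ for Brownian bridge. We study the two statements

$$X_n\xrightarrow{\mathscr D}W^0\quad\text{in }D[0,1], \tag{1.2}$$

$$Z_n(f)\xrightarrow{\mathscr D}N(0,\sigma^2(f)). \tag{1.3}$$

The validity of (1.2) for all $\{x_n\}$ is called property III in [13]. The Wishart matrix has this property, because its eigenvectors are Haar distributed.

For i.i.d. entries, Theorem 1 of [13] gives (1.3) for polynomials under (1.1). Theorem 2 of [13] extends this, under a growth condition on the moments, to power series with radius of convergence greater than $b$. Its proof rests on expectations of polynomials of degree $O(\ln n)$ in the entries. It is remarked there that these conclusions do not suffice for property III.

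Later work retains full independence. Bai, Miao and Pan [3] treat functions analytic near the spectrum. Silverstein [14, 15] proves (1.2) for symmetric entries and vectors with coordinates $\pm n^{-1/2}$. Bao, Pan and Zhou [4] prove a Wigner analogue of (1.2) under moment matching. Xi, Yang and Yin [17] obtain the rate $n^{-1/2+\varepsilon}$ for the convergence of $G_n$.

Polynomials of degree $k$ cannot distinguish a $k$-array from an i.i.d. one. In particular, $2D$-wise independent normal entries give $M_n$ the Wishart moments up to degree $D$. Our first result is a converse.

**THEOREM 1.** *For each $\delta\in(0,1)$ there is an integer $A$ such that the following holds for all large $n$ and all $1\le k\le n^{1-\delta}$. Let $H$ be a random nonnegative definite $n\times n$ matrix whose entries have the same mixed moments of degree at most $Ak$ as those of the Wishart matrix. Then $H$ can be coupled with an $n\times s$ matrix $V$ having $k$-wise independent $N(0,1)$ entries so that $P(VV^{\mathrm T}/s\ne H)\le n^{-2}$.*

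This yields the examples for the next two theorems.

**THEOREM 2.** (a) *If $k/\sqrt n\to\infty$, then* (1.2) *holds for every $k$-array and every $\{x_n\}$.*

(b) *Let $\delta,A,n,k$ be as in Theorem 1, and let $x_n$ be given. There is a matrix $V_n$ with $k$-wise independent $N(0,1)$ entries such that, with probability at least $1-n^{-2}$, the eigenvalues of $M_n$ equal those of a coupled Wishart matrix, and $x_n$ is orthogonal to all but at most $Ak+1$ eigenvectors of $M_n$.*

(c) *If $\liminf k/\sqrt n<\infty$, then for every $\{x_n\}$ there is a normal $k$-array for which* (1.2) *fails.*

Say that $k$ *suffices for $f$* if (1.3) holds for every $k$-array and every $\{x_n\}$.

**THEOREM 3.** (a) *Let $f$ be continuous on $[0,\infty)$. Then $k=[L\ln n]$ suffices for $f$ for some constant $L$ if and only if $f$ is real analytic on an open interval containing $[a,b]$. If some $k=o(\ln n)$ suffices for $f$, then $f$ is the restriction of an entire function.*

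(b) *Let $\nu\ge1$ be an integer. Then $k$ suffices for every $f\in C^\nu[0,\infty)$ if and only if $\liminf k/n^{1/(2\nu)}>0$.*

*Each necessary condition already follows from tightness of $Z_n(f)$ for all normal $k$-arrays and one sequence $\{x_n\}$.*

Thus analyticity near $[a,b]$ is exactly as far as one can go with the moments of logarithmic order used in [13]. Moreover, for $k=[\sqrt n]$ the array in Theorem 2(b) satisfies (1.3) for all $C^1$ functions and all sequences of unit vectors, yet it does not have property III.

Our examples have normal entries and depend on $\{x_n\}$. We do not decide whether the same lower bounds hold for each fixed non-normal law.

Limited independence in random graphs is studied by Alon and Nussboim [2]. Theorem 2(b) is analogous to the localized eigenvectors that Ganguly and Srivastava [9] construct on graphs of large girth. The last step in the proof of Theorem 1 adapts the correction idea of Alon, Goldreich and Mansour [1] for almost $k$-wise independent bits. The main work is to show that moment matching makes the marginal densities close enough for such a correction.

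Theorems 1, 2 and 3 are proved in Sections 2, 3 and 4. One estimate for i.i.d. entries, Lemma 3.2, is postponed to Section 5.

Throughout, $n$ is large, and $c,C$ are positive constants that may change from line to line. An event holds *with overwhelming probability* if its complement has probability $O(n^{-N})$ for every $N$. For matrices, $\|\cdot\|$ is the operator norm, $|\cdot|$ is the Frobenius norm, and $\langle B,U\rangle=\operatorname{tr}B^{\mathrm T}U$. We write $\|f\|_J=\sup_J|f|$. The classical facts on polynomial approximation and on concentration that we use can be found in [7] and [11].

## 2. PROOF OF THEOREM 1

We begin with two lemmas.

**LEMMA 2.1.** *Let $U$ be $\sqrt s$ times a $k\times k$ block of a Haar orthogonal matrix of order $s$. Let $k\le s/6$, and let $r\le s/8$ be a positive even integer. For every real $k\times k$ matrix $B\neq0$,*

$$Ee^{\langle B,U\rangle}\le e^{4|B|^2},\qquad |Ee^{i\langle B,U\rangle}|\le (C\sqrt r/|B|)^r, \tag{2.1}$$

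*where $C$ is an absolute constant.*

*Proof.* Put $\omega=\|U\|/\sqrt s$. By [8, Chapter 7], $U$ has a density $\psi$ proportional to $\det(I-UU^{\mathrm T}/s)^q$ on $\{\omega<1\}$, where $q=(s-2k-1)/2\ge s/4$. The determinant equals that of

$$N=\begin{pmatrix}I&U/\sqrt s\\U^{\mathrm T}/\sqrt s&I\end{pmatrix},$$

whose eigenvalues lie in $[1-\omega,2]$.

Let $\partial$ denote differentiation in the direction $B/|B|$, and let $\gamma_j$ be the eigenvalues of $N^{-1/2}(\partial N)N^{-1/2}$. For small $t$,

$$\psi(U+tB/|B|)=\psi(U)\prod_j(1+\gamma_jt)^q. \tag{2.2}$$

Put $\beta=q\sum\gamma_j=\partial\ln\psi$ and $\kappa=q\sum\gamma_j^2=-\partial\beta$. Since $|\partial N|^2=2/s$,

$$1/8\le\kappa\le(1-\omega)^{-2}.$$

The lower bound holds in every direction. By the Brascamp–Lieb inequality, $\langle B,U\rangle$ therefore has variance at most $8|B|^2$ under every exponential tilt of $\psi$. As $EU=0$, the first bound in (2.1) follows.

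For a unit vector $v$, the variable $1-|U^{\mathrm T}v|^2/s$ is $\mathrm{Beta}((s-k)/2,k/2)$. It is at most $4t$ with probability at most $(Ct)^{(s-k)/2}$. Taking a $t$-net of the unit sphere of $\mathbb R^k$, we obtain for $t\le1/2$

$$P(1-\omega\le t)\le(3/t)^k(Ct)^{(s-k)/2}\le(Ct)^{s/4}.$$

Hence $E\kappa^{r/2}\le C^r$. Since $q>r$, the density $\psi$, extended by zero, is of class $C^r$, and integration by parts gives $E\beta^r=(r-1)E\beta^{r-2}\kappa$. Hölder's inequality now gives $E\beta^r\le(C\sqrt r)^r$.

Apply Cauchy's estimate to (2.2) on the circle of radius $h=r/(|\beta|+\sqrt{r\kappa})$. This is allowed because $h\le\sqrt{r/\kappa}<1/\max|\gamma_j|$. Using $|1+z|\le\exp(\operatorname{Re}z+|z|^2/2)$, we get

$$|\partial^r\psi|\le r!\,h^{-r}e^{h|\beta|+h^2\kappa/2}\,\psi\le e^{3r/2}(|\beta|+\sqrt{r\kappa})^r\,\psi .$$

Thus $\int|\partial^r\psi|\le(C\sqrt r)^r$. Integrating by parts $r$ times proves the second bound. ∎

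Let $\varepsilon=\delta/10$, let $A\ge128/\varepsilon$ be a multiple of 4, and put $r=Ak/2$. Let $O$ be Haar orthogonal of order $s$ and independent of $H$. Define

$$V'=\sqrt s\,(H^{1/2},0)\,O,$$

so that $V'V'^{\mathrm T}/s=H$. For a set $R$ of $k$ rows, let $\Delta_R$ be the corresponding principal submatrix of $H-I$. Let $\Omega$ be the event that $\|\Delta_R\|\le n^{-3\varepsilon}$ for every such $R$. Put $Q=P(V'\in\cdot\,;\ \Omega)$.

**LEMMA 2.2.** *We have $P(\Omega^c)\le n^{-30k}$. For every set $S$ of at most $k$ positions, the $S$-marginal of $Q$ has a density that is uniformly within $n^{-30k}$ of the standard normal density on $\mathbb R^S$.*

*Proof.* The singular values of a $k\times s$ standard normal matrix lie within $\sqrt k+t$ of $\sqrt s$ with probability at least $1-2e^{-t^2/2}$. Since $E\operatorname{tr}\Delta_R^{2r}$ has its Wishart value,

$$E\|\Delta_R\|^{2r}\le k\big(C\sqrt{r/s}\big)^{2r}\le n^{-8\varepsilon r},\qquad P(\Omega^c)\le n^{k-2\varepsilon r}. \tag{2.3}$$

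This proves the first assertion.

Place $S$ in a $k\times k$ block with row set $R$. Given $H$, this block of $V'$ is distributed as $(I+\Delta_R)^{1/2}U$. For $B$ supported on $S$, the Fourier transform of the $S$-marginal is therefore

$$\hat Q(B)=E[\phi(\Delta_R);\Omega],\qquad\text{where}\quad \phi(\Delta)=E\exp\big(i\langle(I+\Delta)^{1/2}B,U\rangle\big).$$

Put $\rho=\sqrt r\,n^\varepsilon$, and suppose first that $|B|\le\rho$. The function $\phi$ is holomorphic on complex symmetric matrices of norm less than 1. When $\|\Delta\|\le n^{-\varepsilon}$, the imaginary part of $(I+\Delta)^{1/2}B$ has Frobenius norm at most $\sqrt r$, so $|\phi(\Delta)|\le e^{4r}$ by (2.1). By Cauchy's estimate, the homogeneous terms $\phi_j$ of the Taylor series of $\phi$ satisfy

$$|\phi_j(\Delta)|\le e^{4r}(n^\varepsilon\|\Delta\|)^j\qquad\text{for all }\Delta.$$

Let $\pi=\sum_{j\le r}\phi_j$. On $\Omega$ we have $|\phi(\Delta_R)-\pi(\Delta_R)|\le2e^{4r}n^{-2\varepsilon r}$. By (2.3), $\pi(\Delta_R)$ has $L^2$ norm at most $2e^{4r}$. Using the Cauchy–Schwarz inequality on $\Omega^c$, we get

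$$|\hat Q(B)-E\pi(\Delta_R)|\le4e^{4r}n^{k-\varepsilon r}.$$

The same estimate holds when $H$ is the Wishart matrix, with the same value of $E\pi(\Delta_R)$. In that case $V'$ has i.i.d. $N(0,1)$ entries. Consequently

$$|\hat Q(B)-e^{-|B|^2/2}|\le9e^{4r}n^{k-\varepsilon r}\qquad\text{for }|B|\le\rho. \tag{2.4}$$

For $|B|>\rho$, both $|\hat Q(B)|$ and $e^{-|B|^2/2}$ are at most $(C\sqrt r/|B|)^r$. For $\hat Q$ this follows from (2.1), since $|(I+\Delta_R)^{1/2}B|\ge|B|/2$ on $\Omega$. As $r\ge2k$, the integral of this bound over $\{B\in\mathbb R^S:|B|>\rho\}$ is at most $(2\rho)^k(Cn^{-\varepsilon})^r$.

Since $2\rho\le n$, Fourier inversion and (2.4) bound the difference of the densities by

$$C^rn^{2k-\varepsilon r}\le n^{2k-\varepsilon r/2}\le n^{-30k}.\qquad∎$$

To complete the proof of Theorem 1, we make the marginals exact. Let $\gamma$ be the $N(0,1)$ law and let $J=[-4\sqrt{\ln n},4\sqrt{\ln n}]$. The density of $\gamma$ is at least $n^{-9}$ on $J$, and $n^{-9}\le\gamma(J^c)\le n^{-8}$. Replace each entry lying outside $J$ by an independent draw from $\gamma(\cdot\mid J^c)$. Let $Q_1$ be the resulting image of $Q$.

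For $|S|\le k$, write $1+h_S$ for the density of the $S$-marginal of $Q_1$ with respect to $\gamma^S$. In particular, $h_\emptyset=-P(\Omega^c)$. Consider a point whose coordinates outside $J$ are those indexed by $S_1\subset S$. At this point $1+h_S$ is the ratio of the two densities in Lemma 2.2, each integrated over $(J^c)^{S_1}$.

The denominator of this ratio is at least $n^{-9k}$. Write $1_{J^c}=1-1_J$ in each coordinate of $S_1$, and apply Lemma 2.2 to the subsets of $S$. This shows that numerator and denominator differ by at most $(1+|J|)^kn^{-30k}$. Hence $|h_S|\le n^{-20k}$.

Define

$$g_S=\sum_{S'\subset S}(-1)^{|S\setminus S'|}h_{S'},\qquad \Theta=\sum_{|S|\le k}g_S .$$

Then $|\Theta|\le 2^k(ns+1)^kn^{-20k}\le\eta$, where $\eta=n^{-17k}$. Because the marginals are consistent, $g_S$ has $\gamma$-mean zero in each of its variables. Under $\gamma^{ns}$, the conditional expectation of $\Theta$ given the entries in $S$ is therefore $\sum_{S'\subset S}g_{S'}=h_S$. It follows that

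$$Q^*=\frac{Q_1+(\eta-\Theta)\gamma^{ns}}{1+\eta}$$

is a probability measure whose $S$-marginal is $\gamma^S$ whenever $|S|\le k$.

Both $Q^*$ and the law of $V'$ dominate the restriction of $Q/(1+\eta)$ to $J^{ns}$. This restriction has mass $1-O(n^{-6})$. A maximal coupling of $V'$ with a matrix $V$ of law $Q^*$ proves the theorem. ∎

## 3. PROOF OF THEOREM 2

By *data* we mean a pair $(\lambda,w)$, where $\lambda\in[0,\infty)^n$ and $w$ is a probability vector. Data determine $F_n$ and $G_n$ as in Section 1. Two sets of data are *$D$-equivalent* if they have the same sums $\sum_i\lambda_i^j$ and $\sum_iw_i\lambda_i^j$ for all $j\le D$. The choices of data made below can be made measurably, by the usual selection theorem.

**LEMMA 3.1.** *Let $\delta,A,n,k$ be as in Theorem 1, and fix $x_n$. Let $(\lambda',w')$ be random data that are $Ak$-equivalent to the data of the Wishart matrix. Then there is a coupled matrix $V_n$ with $k$-wise independent $N(0,1)$ entries whose $F_n$ and $G_n$ are those of $(\lambda',w')$ with probability at least $1-n^{-2}$.*

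*Proof.* Choose a symmetric matrix $H_0$ having data $(\lambda',w')$ relative to $x_n$. Put $H=\Gamma H_0\Gamma^{\mathrm T}$, where $\Gamma$ is independent and Haar distributed on the orthogonal matrices that fix $x_n$.

Let $\pi$ be a polynomial of degree at most $Ak$. By the first fundamental theorem of invariant theory [16], $E_\Gamma\pi(\Gamma H_0\Gamma^{\mathrm T})$ is a polynomial in the quantities $\operatorname{tr}H_0^j$ and $x_n^{\mathrm T}H_0^jx_n$, $j\le Ak$. It is therefore unchanged when $H_0$ is replaced by the Wishart matrix. The Wishart law is invariant under conjugation by $\Gamma$, so $E\pi(H)$ has its Wishart value. Now apply Theorem 1. ∎

To prove (b), keep the Wishart eigenvalues, which are almost surely distinct. By Carathéodory's theorem in $\mathbb R^{Ak}$, there is a probability vector $w'$ with at most $Ak+1$ nonzero coordinates such that $(\lambda,w')$ is $Ak$-equivalent to $(\lambda,w)$. Lemma 3.1 gives (b).

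In this example $X_n$ has a jump of size at least $\sqrt{n/2}\,((Ak+1)^{-1}-n^{-1})$ with probability tending to 1. Along a subsequence on which $k=O(\sqrt n)$, this size is bounded away from 0. Since $W^0$ is continuous, (1.2) fails. Using i.i.d. normal entries for the remaining $n$ proves (c).

We turn to (a). For i.i.d. entries satisfying (1.1), eigenvalue rigidity [5, Theorem 2.10] implies that for every $\varepsilon>0$, with overwhelming probability,

$$a-\varepsilon<\lambda_1\le\lambda_n<b+\varepsilon,\qquad \sup|F_n-F_{n/s}|\le n^{-3/5}. \tag{3.1}$$

Here $F_{n/s}$ is the Marchenko–Pastur law with ratio $n/s$. Its density is bounded uniformly in $n$.

**LEMMA 3.2.** *For i.i.d. entries satisfying* (1.1), *every $p\ge1$, and all real $u,v$,*

$$\|Y_n(u)-Y_n(v)\|_{L^p}\le C_p\,(|u-v|+n^{-3/4})^{1/4}.$$

The proof is in Section 5. Since $Y_n(-1)=0$, the lemma also bounds $\|Y_n(u)\|_{L^p}$ on bounded sets.

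In the rest of this section, and in the sufficiency part of Section 4, we set to zero all entries of the $k$-array that exceed $n^{1/10}$ in absolute value. This preserves $k$-wise independence. By (1.1), it leaves $V_n$ unchanged with overwhelming probability. We write $E^0$ for expectation under the untruncated i.i.d. law.

**LEMMA 3.3.** *Fix a positive integer $p$ and a constant $C_0$. Let $g,h$ be nonrandom polynomials of degree at most $d\le\min(n^{3/5},k/(2p))$, bounded by $n^{C_0}$ on $[0,5]$. Put $\xi=\int g\,dG_n+\int h\,dF_n$. Then for every $N$, uniformly in $g$ and $h$,*

$$E\xi^p=E^0[\xi^p;\lambda_n\le5]+O(n^{-N}).$$

*Proof.* Since $\xi^p$ is a polynomial of degree at most $k$ in the entries, we may take the truncated entries to be i.i.d. Then $\lambda_n\le n^2$, so $|\xi|\le n^{C(d+1)}$.

By (3.1), the median of $\|V_n\|$ is at most $2\sqrt s$. Talagrand's inequality for convex Lipschitz functions gives $P(\lambda_n>5)\le4\exp(-cn^{4/5})$. This event therefore contributes $O(n^{-N})$. On its complement $|\xi|\le2n^{C_0}$, so the truncation can be removed at a cost of $O(n^{-N})$. ∎

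**COROLLARY 3.1.** (i) *If $k\to\infty$, then* (1.3) *holds for every polynomial $f$.*

(ii) *For each $\varepsilon>0$ there is an $L$ such that, if $k\ge[L\ln n]$, all eigenvalues lie in $(a-\varepsilon,b+\varepsilon)$ with probability tending to 1.*

*Proof.* On $\{\lambda_n\le5\}$ we have $Z_n(f)=-\int_0^5f'(u)Y_n(u)\,du$. In the i.i.d. case this integral has bounded moments by Lemma 3.2. It converges in distribution to $N(0,\sigma^2(f))$ by [13, Theorem 1]. Lemma 3.3 and the method of moments give (i).

For (ii), let $l=[(L\ln n)/4]$. By Lemma 3.3 with $p=1$, and by (3.1),

$$E\sum_i\Big(\frac{\lambda_i-1-y}{2\sqrt y+\varepsilon}\Big)^{2l}\le n\Big(\frac{2\sqrt y+\varepsilon/2}{2\sqrt y+\varepsilon}\Big)^{2l}+o(1).$$

The right side tends to 0 if $L$ is large. ∎

Now let $k/\sqrt n\to\infty$. By Corollary 3.1(ii), the event $\{\lambda_n\le5\}$ has probability tending to 1. We approximate $Y_n$ by a process that is polynomial in the entries.

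Choose odd integers $d$ with $d/\sqrt n\to\infty$, $d/k\to0$ and $4d\le n^{3/5}$. Let $T_d$ be the Chebyshev polynomial, and let

$$K(t)=c_d\,(T_d(t/6)/t)^4$$

be the Jackson kernel, normalized to be a probability density on $[-6,6]$. Let $\tau$ have this density. From $|T_d(t)|=|\sin(d\arcsin t)|$ we get $c_d\asymp d^{-3}$. Hence $K\le Cd$ on $[-6,6]$ and $E|\tau|\le C/d$.

For $-1\le u\le6$, define the polynomial $g_u(x)=\int_{x-u}^6K(t)\,dt$, of degree at most $4d$. Put $\tilde F_n(u)=\int g_u\,dF_n$, and define $\tilde G_n$, $\tilde Y_n$ and $\tilde F_{n/s}$ in the same way. For any distribution function $F$ supported in $[0,5]$, we have $\tilde F(u)=E_\tau F(u+\tau)$.

By Lemma 3.2, for $p=32$,

$$E^0\big[|\tilde Y_n(u)-\tilde Y_n(v)|^{p};\lambda_n\le5\big]^{1/p}\le C\min\big\{(|u-v|+n^{-3/4})^{1/4},\ n^2|u-v|\big\}\le C|u-v|^{1/16}.$$

For the last step, use the first term when $|u-v|\ge n^{-3}$ and the second otherwise. Apply Lemma 3.3 to the increment divided by $|u-v|^{1/16}$. For the $k$-array this gives

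$$E|\tilde Y_n(u)-\tilde Y_n(v)|^{32}\le C|u-v|^2.$$

Similarly $E\tilde Y_n(-1)^2\le C$. Hence $\{\tilde Y_n\}$ is tight in $C[-1,6]$.

Next we remove the smoothing. By (3.1) and Lemma 3.3, each moment of $n^{3/5}(\tilde F_n(u)-\tilde F_{n/s}(u))$ is bounded uniformly in $u$. On $\{\lambda_n\le5\}$, both $\tilde F_n$ and $\tilde F_{n/s}$ are $Cd$-Lipschitz. A union bound over a grid of mesh $n^{-2}$ gives

$$\sup|\tilde F_n-\tilde F_{n/s}|=o_P(n^{-1/2}). \tag{3.2}$$

The function $\tilde F_{n/s}$ is in fact $C$-Lipschitz, and $1/d=o(n^{-1/2})$. So the increments of $\tilde F_n$ over intervals of length $O(1/d)$ are uniformly $o_P(n^{-1/2})$. By tightness of $\tilde Y_n$, the same is true of $\tilde G_n=\tilde F_n+\sqrt{2/n}\,\tilde Y_n$.

Choose $C_1$ with $P(|\tau|\le C_1/d)\ge1/2$. On $\{\lambda_n\le5\}$, for $F=F_n$ or $G_n$ and $0\le u\le5$,

$$\int_{[u,u+1/d]}dF\le2\Big(\tilde F\big(u+\tfrac{C_1+1}{d}\big)-\tilde F\big(u-\tfrac{C_1+1}{d}\big)\Big).$$

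Let $\theta_n$ be the largest mass that $F_n+G_n$ gives to a closed interval of length $1/d$. We have shown that $\theta_n=o_P(n^{-1/2})$. Therefore, on $\{\lambda_n\le5\}$,

$$\sup|Y_n-\tilde Y_n|\le\sqrt n\,\theta_nE(1+d|\tau|)=o_P(1).$$

In the same way, (3.2) yields $\sup|F_n-F_y|\to0$ in probability.

We identify the limit and change time as in [14]. Let $Y$ be a subsequential limit of $\tilde Y_n$. By Corollary 3.1(i), $\int_0^5f'Y\,du$ has the law of $\int_0^5f'\,W^0(F_y)\,du$ for every polynomial $f$. These functionals form a linear space that separates the points of $C[0,5]$. Hence $Y$ has the law of $W^0\circ F_y$ on $[0,5]$.

Finally, put $\lambda(t)=\lambda_{\max([nt],1)}$. For any choice of eigenvectors,

$$|X_n(t)-Y_n(\lambda(t))|\le\sqrt n\,\theta_n.$$

By Corollary 3.1(ii) and the convergence of $F_n$, the function $\lambda(\cdot)$ converges uniformly in probability to the continuous inverse $F_y^{-1}:[0,1]\to[a,b]$. This proves (1.2). ∎

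## 4. PROOF OF THEOREM 3

We prove sufficiency first. In both (a) and (b) there are a compact interval $J\subset[0,5]$ containing $[a,b]$ in its interior, and polynomials $p_m$ of degree at most $m$ converging to $f$ in $C^1(J)$, with the following property. For some $d=d(n)\to\infty$ with $d\le\min(k/4,\sqrt n)$,

$$\sqrt n\,\|f-p_d\|_J\to0,\qquad\|p_d\|_{[0,5]}\le n^C. \tag{4.1}$$

In (a), take $J$ inside the interval of analyticity. Let $p_m$ be the partial sums of the Chebyshev series on $J$, which converge geometrically. Take $d=[k/4]$, with $L$ large.

In (b), take $J=[0,5]$ and $d=[\min(k/4,\sqrt n)]$. The theorem on simultaneous approximation [7, Chapter 8] provides $p_m$ with $\|f^{(j)}-p_m^{(j)}\|_J=o(m^{j-\nu})$ for $j=0,1$.

By (4.1) and Corollary 3.1(ii), $Z_n(f)-Z_n(p_d)\to0$ in probability. For fixed $m$, Lemma 3.3, (3.1) and Lemma 3.2 give

$$EZ_n(p_d-p_m)^2\le E^0\Big(\int_J(p_d-p_m)'\,Y_n\,du\Big)^2+o(1)\le C\|p_d'-p_m'\|_J^2+o(1).$$

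Apply Corollary 3.1(i) to $p_m$, and then let $m\to\infty$. This proves (1.3).

For necessity we modify the data of the Wishart matrix. From now on $F_n$ and $G_n$ refer to that matrix. We take $A=A(1/3)$ and $D=Ak$. By (3.1) and (1.2),

$$\sup|F_n-F_{n/s}|+\sup|G_n-F_{n/s}|=O_P(n^{-1/2}). \tag{4.2}$$

We shall use the following consequence of Lemma 3.1. Suppose $Z_n(f)$ is tight for all normal $k$-arrays. Let $Z_n^+$ and $Z_n^-$ be its values on two sets of data, each $D$-equivalent to the Wishart data. Then, along any subsequence on which $k\le n^{2/3}$,

$$Z_n^+-Z_n^-\ \text{ is tight.} \tag{4.3}$$

It is enough to construct the two sets of data on an event of probability tending to 1, leaving the Wishart data unchanged elsewhere.

The next lemma inserts prescribed eigenvalues with large weights. Its use of Brouwer's theorem follows Bondarenko, Radchenko and Viazovska [6].

**LEMMA 4.1.** *Let $J_0\subset(a,b)$ and $J\subset[0,\infty)$ be nondegenerate compact intervals, with $[a,b]$ in the interior of $J$. Suppose that $D=O(\ln n)$ and that*

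$$\|p\|_J\le n^{1/10}\|p\|_{J_0}\qquad\text{whenever }\deg p\le D. \tag{4.4}$$

*Let $t_0,\dots,t_{D+1}\in J$. With probability tending to 1, the Wishart data are $D$-equivalent to data in which each $t_j$ occurs with weight $n^{-1/4}$.*

*Proof.* Let $\deg p\le D$. By Markov's inequality for derivatives, $|p|\ge\|p\|_{J_0}/2$ on a subinterval of $J_0$ of length $c/D^2$. The density of $F_{n/s}$ is bounded below on $J_0$. By (4.2) and (4.4), with probability tending to 1,

$$\min\Big(\int|p|\,dF_n,\int|p|\,dG_n\Big)\ge n^{-1/8}\|p\|_J\qquad\text{whenever }\deg p\le D. \tag{4.5}$$

By (3.1), we may also assume that the eigenvalues lie in $J$, at distance at least $c$ from its endpoints.

By (4.5), the functional $p\mapsto\int p\,dG_n-n^{-1/4}\sum_jp(t_j)$ is nonnegative on polynomials of degree at most $D$ that are nonnegative on $J$. It is therefore represented by a nonnegative measure on $J$ with at most $D+1$ atoms. Adjoin the points $t_j$, each with weight $n^{-1/4}$. We obtain $m\le2D+3$ weighted points having the same moments as $G_n$ in degrees $0,\dots,D$. Take these as $(\lambda_i',w_i')$ for $i\le m$.

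It remains to restore the power sums of the eigenvalues. For $i>m$, put $w_i'=0$ and $\lambda_i'=\lambda_i+q(\lambda_i)$, where $q$ is a polynomial of degree less than $D$ with $\|q\|_J\le n^{-1/2}$. We need the linear functional

$$\Psi_q(h)=\sum_{i=1}^n\int_{\lambda_i}^{\lambda_i'}h(x)\,dx,\qquad\deg h<D,$$

to vanish.

Suppose $\|q\|_J=n^{-1/2}$. Markov's inequality gives $\|q'\|_J\le1$. For $i>m$, the $i$th term of $\Psi_q(q)$ is then at least $q(\lambda_i)^2/2$. By (4.5),

$$\Psi_q(q)\ge\frac n2\int q^2\,dF_n-Cmn^{-1/2}\ge\frac12n^{-1/4}-Cmn^{-1/2}>0 .$$

Thus the continuous field $q\mapsto\Psi_q$ has positive pairing with $q$ on the boundary of the ball $\|q\|_J\le n^{-1/2}$. By Brouwer's theorem it vanishes at some point of the ball. ∎

To prove necessity in (a), let $k=[L\ln n]$. Take $J=[a-\varepsilon,b+\varepsilon]$ and $J_0=[a+\varepsilon,b-\varepsilon]$. Chebyshev's growth bound gives $\|p\|_J\le e^{CD\sqrt\varepsilon}\|p\|_{J_0}$ for $\deg p\le D$, so (4.4) holds if $\varepsilon$ is small.

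Let $e_d$ be the error of best uniform approximation to $f$ on $J$ by polynomials of degree at most $d$. By the alternation theorem, there are points $t_0,\dots,t_{D+1}\in J$ and numbers $c_j$ such that

$$\sum|c_j|=1,\qquad\sum c_jf(t_j)=e_D,\qquad\sum c_jp(t_j)=0\quad(\deg p\le D).$$

In the data given by Lemma 4.1, change the weight of $t_j$ to $n^{-1/4}(1\pm c_j)$. Both choices of sign preserve $D$-equivalence, and

$$Z_n^+-Z_n^-=\sqrt2\,n^{1/4}e_D.$$

By (4.3), $e_D=O(n^{-1/4})$. Given $d$, take $n=[e^{d/(AL)}]$, so that $D\le d$. This yields $e_d\le Ce^{-cd}$. By Bernstein's theorem, $f$ is analytic in the interior of $J$.

If $k=o(\ln n)$, then (4.4) holds with $J=[0,N]$ for every fixed $N\ge5$. The same argument gives $e_D=O(n^{-1/4})$, which now implies $e_d^{1/d}\to0$. By Bernstein's theorem, $f$ agrees on $[0,N]$ with an entire function. These entire functions coincide for different $N$, and (a) is proved.

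To prove necessity in (b), pass to a subsequence on which $k=o(n^{1/(2\nu)})$. Increasing $k$ if necessary, assume also that $k\to\infty$ along it. Define the random seminorm

$$\Delta_n(f)=\min_{\deg p\le D}\int|f-p|\,dG_n .$$

By duality, $\Delta_n(f)=\int f\chi\,dG_n$ for some $\chi$ with $|\chi|\le1$ that is orthogonal in $L^2(G_n)$ to the polynomials of degree at most $D$. The weights $w_i(1\pm\chi(\lambda_i))$ give $D$-equivalent data with $Z_n^+-Z_n^-=\sqrt{2n}\,\Delta_n(f)$. By (4.3), it is enough to find $f\in C^\nu$ for which $\sqrt n\,\Delta_n(f)$ is not tight.

Fix an interval $J_0=[a_0,b_0]\subset(a,b)$, and put

$$\varphi_D(x)=\cos\frac{4\pi D(x-a_0)}{b_0-a_0}.$$

This function has $2D$ periods in $J_0$. A polynomial $p$ of degree at most $D$ has no sign change in at least $D$ of them. Each of those periods contains an interval of length $c/D$ on which $|\varphi_D-p|\ge1/2$. Since $D=o(\sqrt n)$, (4.2) gives a constant $c_0>0$ with

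$$P(\Delta_n(\varphi_D)\ge c_0)\to1.$$

For a further subsequence $n_j$, put $D_j=Ak(n_j)$ and $\varepsilon_j=2^{-j}D_j^{-\nu}$. The function $f=\sum_j\varepsilon_j\varphi_{D_j}$ is in $C^\nu$. Choose the $n_j$ to increase so fast that

1. $\sqrt{n_j}\,\varepsilon_j\ge j$;
2. the entire function $\sum_{i<j}\varepsilon_i\varphi_{D_i}$ is within $c_0\varepsilon_j/4$ of a polynomial of degree at most $D_j$ on $[0,5]$;
3. $\sum_{i>j}\varepsilon_i\le c_0\varepsilon_j/4$.

Then $\sqrt{n_j}\,\Delta_{n_j}(f)\ge c_0j/2$ with probability tending to 1. This proves Theorem 3. ∎

## 5. PROOF OF LEMMA 3.2

We may assume that $p$ is an even integer. Put $\eta_0=n^{-3/4}$, and let $z=u+i\eta$ with $a/2\le u\le5$ and $\eta_0\le\eta\le5$. Define

$$R=\begin{pmatrix}-zI_n&V_n/\sqrt s\\V_n^{\mathrm T}/\sqrt s&-I_s\end{pmatrix}^{-1},\qquad\Pi=\begin{pmatrix}mI_n&0\\0&\underline mI_s\end{pmatrix}.$$

Here $m=\int(x-z)^{-1}dF_{n/s}(x)$ and $\underline m=-(1+nm/s)^{-1}$; both are bounded. The upper left block of $R$ is $(M_n-z)^{-1}$, and $\|R\|\le C/\eta$ for every real matrix $V_n$.

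We use the local laws of [10, Theorem 3.6] and [5, Theorem 2.4], applied to $V_n^{\mathrm T}$ and rescaled. They state that for every $\varepsilon>0$ and all nonrandom unit vectors $e,e'$, with overwhelming probability,

$$|e^{\mathrm T}(R-\Pi)e'|\le\frac{n^\varepsilon}{\sqrt{n\eta}},\qquad\Big|\frac1n\operatorname{tr}(M_n-z)^{-1}-m\Big|\le\frac{n^\varepsilon}{n\eta}. \tag{5.1}$$

These estimates are uniform in $z,e,e'$, and over standardized entry laws with given moment bounds.

Write $x=(x_n,0)\in\mathbb R^{n+s}$, $R_{xx}=x^{\mathrm T}Rx$ and $\zeta=\sqrt n\,(R_{xx}-m)$. Let $f_z(t)=(t-z)^{-1}$. We claim that

$$\|Z_n(f_z)\|_{L^p}\le C\eta^{-3/4}. \tag{5.2}$$

By the second estimate in (5.1), this is equivalent to the same bound for $\zeta$. Let $\delta>0$ be small, depending only on $p$. If $\eta\le n^{-\delta}$, the first estimate in (5.1) proves the claim. So assume $\eta>n^{-\delta}$.

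For normal entries, the weights $w_i$ are independent of the eigenvalues and are distributed as $g_i^2/\sum_l g_l^2$, with $g_i$ i.i.d. $N(0,1)$. Given the eigenvalues, the $L^p$ norm of $Z_n(f_z)$ is therefore at most

$$C\Big(\int|f_z|^2dF_n\Big)^{1/2}=C\Big(\eta^{-1}\operatorname{Im}\int f_z\,dF_n\Big)^{1/2}.$$

Together with (5.1), this proves (5.2) in the normal case.

For general entries we interpolate as in Lytova and Pastur [12]. Let $V^t=\sqrt t\,V_n+\sqrt{1-t}\,V^0$, where $V^0$ is an independent standard normal matrix. Regard $\Phi=|\zeta|^p$ as a function of the matrix, and let $\partial=\partial_{ij}$ denote differentiation in its $(i,j)$ entry. In the cumulant expansion the variance terms cancel, and the fourth cumulant is zero by (1.1). Hence

$$\Big|\frac d{dt}E\Phi(V^t)\Big|\le C\Big|E\sum_{i,j}\partial^3\Phi(V^t)\Big|+C\sum_{i,j}E\Big[(1+|v_{ij}|^5)\sup|\partial^5\Phi|\Big]. \tag{5.3}$$

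The supremum is over the matrices obtained from $V^t$ by replacing $v_{ij}$ with $\vartheta v_{ij}$, $0\le\vartheta\le1$.

Write $\xi\preceq B$, or $\xi=O_\preceq(B)$, if $|\xi|\le n^{C\delta}B$ with overwhelming probability, where $C$ depends only on $p$. Let $i$ index the first block of $R$ and $j$ the second. Put $\alpha_i=|x_i|+n^{-1/2}$, where $x_i$ is the $i$th coordinate of $x$. Then $\sum\alpha_i^2\le4$. By (5.1),

$$\zeta,\ R_{ii},\ R_{jj}\preceq1,\qquad R_{xi}\preceq\alpha_i,\qquad R_{xj},\ R_{ij},\ R_{jj}-\underline m\preceq n^{-1/2}. \tag{5.4}$$

Applying (5.1) to $x$ and the constant unit vector of the second block gives $\sum_jR_{xj}\preceq1$. Writing $R_{jj}=\underline m+(R_{jj}-\underline m)$, we deduce

$$\sum_jR_{xj}R_{jj}\preceq1,\qquad\sum_j\overline{R_{xj}}\,R_{jj}\preceq1. \tag{5.5}$$

We have $\partial R=-s^{-1/2}R(e_ie_j^{\mathrm T}+e_je_i^{\mathrm T})R$. Consequently there are bounded numbers $c_1,c_2,c_3$, not depending on $i$ or $j$, such that

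$$\begin{aligned}
\partial\zeta&=c_1R_{xi}R_{xj}\preceq n^{-1/2}\alpha_i,\\
\partial^2\zeta&=c_2n^{-1/2}R_{xi}^2R_{jj}+O_\preceq(n^{-3/2}),\\
\partial^3\zeta&=c_3n^{-1}R_{xi}R_{ii}R_{xj}R_{jj}+O_\preceq(n^{-3/2}\alpha_i^2),\\
\partial^l\zeta&\preceq n^{-(l-1)/2}\alpha_i^2\qquad(2\le l\le5).
\end{aligned} \tag{5.6}$$

The derivative $\partial^3\Phi$ is a combination of $\partial^3\zeta$, $\partial\zeta\,\partial^2\zeta$ and $(\partial\zeta)^3$, with some factors conjugated. Its coefficients are $\preceq1$ and do not depend on $i$ or $j$. Sum over $j$ first, using (5.5) for the leading terms of the first two types. This gives

$$\sum_{i,j}\partial^3\Phi\preceq n^{-1}\sum_i\alpha_i+n^{-1/2}\sum_i(\alpha_i^2+\alpha_i^3)\le Cn^{-1/2}.$$

Each term of $\partial^5\Phi$ contains a product of derivatives of $\zeta$ or $\bar\zeta$ whose orders $l_1,l_2,\dots$ sum to 5. For such orders $\sum_h\max(1,l_h-1)\ge3$. Thus (5.6) gives $\partial^5\Phi\preceq n^{-3/2}\alpha_i^2$.

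This bound also holds for the supremum in (5.3). Indeed, $|v_{ij}|\le n^\delta$ with overwhelming probability. By the resolvent identity, changing that entry by at most $n^\delta$ changes the entries of $R$ indexed by $x,i,j$ by $O(n^{\delta-1/2})$, which preserves (5.4).

The exceptional events contribute negligibly, because $\|R\|\le C/\eta$. So the right side of (5.3) is at most $n^{C\delta-1/2}$, which is at most 1 for small $\delta$. This proves (5.2).

It remains to pass from $f_z$ to indicator functions. Put

$$Y(u,\eta)=\int\Big(\frac12+\frac1\pi\arctan\frac{u-t}\eta\Big)dY_n(t).$$

Its gradient in $(u,\eta)$ has length $|Z_n(f_z)|/\pi$. Let $u,v\in[a/2,5]$ and $h=\max(|u-v|,\eta_0)$. Integrate (5.2) along the path that rises from $(u,\eta_0)$ to height $h$, crosses to $v$, and descends to $(v,\eta_0)$. We obtain

$$\|Y(u,\eta_0)-Y(v,\eta_0)\|_{L^p}\le Ch^{1/4}.$$

By (5.1), with overwhelming probability the Stieltjes transforms of $F_n$ and $G_n$ are bounded on a grid of mesh $\eta_0$ at height $\eta_0$. Together with (3.1), this shows that $F_n+G_n$ gives mass at most $C\eta_0$ to every interval of length $\eta_0$. On that event,

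$$|Y_n(u)-Y(u,\eta_0)|\le\sqrt n\int\min\Big(1,\frac{\eta_0}{|u-t|}\Big)d(F_n+G_n)(t)\le Cn^{-1/4}\ln n\le C\eta_0^{1/4}.$$

The left side is always $O(\sqrt n)$, so the bound holds in $L^p$. This proves the lemma for $u,v\in[a/2,5]$. By (3.1), $Y_n$ vanishes outside $(a/2,5)$ with overwhelming probability, which gives the remaining cases. ∎
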